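# Minty solutions of quasi-monotone variational inequalities without spurious plateaus: strong convergence in reflexive spaces and dual gap rates in superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities that have a Minty solution and whose mapping is continuous and quasi-monotone on a Banach space. We assume that the zeros which are not Minty solutions have empty interior in the feasible set, and we use an oracle that replaces a zero by a nearby point with a nonzero value. Our first Bregman projection algorithm works in every reflexive space. It stops at a Minty solution or converges strongly to the Bregman projection of the starting point onto the set of Minty solutions. For a Lipschitz mapping and a $q$-uniformly convex kernel, its dual gap over bounded sets is $O(n^{-1/(2q)})$ after $n$ oracle calls. If, in addition, the feasible set is bounded and the mapping is cyclically quasi-monotone, a second algorithm attains $O((n^{-1}\log^2n)^{1/q})$. In $\ell_q$, $2\le q<\infty$, this is optimal among deterministic methods up to the logarithm. On the unit ball, a deterministic method with a uniform dual gap rate for Lipschitz mappings exists exactly when the space is superreflexive.

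2020 *Mathematics Subject Classification.* 47J20, 47J25, 46B10, 90C60.

*Key words and phrases.* Variational inequalities, quasi-monotone mapping, Minty solution, Bregman projection, dual gap.

## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set, and $A:E\to E^*$ a continuous mapping. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,z-x^*\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$
Its solutions form the set $VI(C,A)$, which contains the closed convex set of *Minty solutions*
$$DVI(C,A)=\{x^*\in C:\langle Az,z-x^*\rangle\ge0,\ \forall z\in C\}.\tag{1.2}$$
For quasi-monotone $A$ the inclusion can be strict. If $A$ is the gradient of a quasi-convex function, then (1.1) describes its stationary points and (1.2) its global minimizers. The error in (1.2) is measured by the *dual gap* and its restrictions to closed balls:
$$G(x)=\sup_{z\in C}\langle Az,x-z\rangle,\qquad G_R(x)=\sup_{z\in C\cap B(x,R)}\langle Az,x-z\rangle .$$

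Convergence theorems for quasi-monotone problems usually give a limit in $VI(C,A)$. This is so for the methods of Ye and He [19] in $\mathbb R^d$ and of Zheng [20] in Banach spaces. Liu and Yang [11] proved weak convergence of Tseng's method in Hilbert spaces when $DVI(C,A)\ne\emptyset$, $A$ is Lipschitz and sequentially weakly continuous, and the set of *spurious zeros*
$$Z=\{x\in C:Ax=0\}\setminus DVI(C,A)$$
is finite. Wang, Liu and Yang [17] replaced finiteness by a separation condition. In both results the limit may belong to $Z$.

Wang, Zhang, Chen and Sunthrayuth [18] combined a Bregman version of Tseng's method with a golden ratio extrapolation. They assume a strongly convex, uniformly Fréchet differentiable kernel, a quasi-monotone Lipschitz mapping $A:E\to E^*$, weak sequential lower semicontinuity of $\|A(\cdot)\|$ on $C$, and $DVI(C,A)\neq\emptyset$. Their main result, Theorem 3.1, asserts weak convergence to a point of $DVI(C,A)$. Their Theorem 3.2 bounds a projection residual by $O(n^{-1/2})$. Example 4.1 below shows that the first assertion fails as stated, and that the residual can tend to zero while $G\ge1$.

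This raises two questions: can another method reach a Minty solution, and how fast? For monotone Lipschitz mappings, averaging gives $G=O(1/n)$ [12], but that argument uses monotonicity. If one only knows that a Minty solution exists, approximating one can require exponentially many evaluations in the dimension [1, Proposition 1.15]. We know of no earlier dimension-free bound on $G$ for quasi-monotone mappings that may vanish or be arbitrarily small.

We answer the first question, and give bounds for the second, when $A$ is quasi-monotone on $E$, $DVI(C,A)\ne\emptyset$, and $Z$ has empty interior in $C$. The last condition cannot be omitted (Example 4.2). Work is counted in calls to the oracle of Definition 2.3, which is an ordinary evaluation wherever $A\ne0$.

- Theorem 3.1 gives strong convergence to a Minty solution, or termination at one, in every reflexive space. It needs neither Lipschitz nor weak continuity assumptions on $A$, and neither strong convexity nor smoothness of the kernel.
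- Theorem 3.2 gives $G_R=O(n^{-1/(2q)})$ for Lipschitz $A$ and $q$-uniformly convex kernels. For the kernels of [18] this is $O(n^{-1/4})$.
- Theorem 3.3 improves the rate to $O((n^{-1}\log^2 n)^{1/q})$ when, in addition, $C$ is bounded and $A$ is cyclically quasi-monotone.
- Theorem 4.1 shows, for deterministic methods, that the exponent $1/q$ is optimal in $\ell_q$ and that no uniform rate exists outside superreflexive spaces.

Several ingredients are classical. Konnov's combined relaxation methods [9, 10], which also cover quasi-monotone problems, pair a local inner procedure with an outer projection. Aggregation of nearby directions goes back to Goldstein [5], and normalized steps are standard in quasi-convex minimization [8]. We also use Haugazeau's projection scheme [6, 3] and Nesterov's dual averaging [14]. Our contribution is to turn normalized values into a dual gap bound at a single computed point, without function values or monotonicity.

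Section 2 collects the tools. Section 3 presents and analyzes the algorithms. Section 4 contains the examples and lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $Ny=Ay/\|Ay\|$ when $Ay\ne0$, and
$$x\prec y\iff\langle Ax,y-x\rangle>0 .$$
A point $y$ is *reachable* from a set $X$ if $y\in X$ or there is a finite chain $x\prec\dots\prec y$ with $x\in X$. A list of points is reachable from $X$ if each of its entries is.

**Definition 2.1.** The mapping $A$ is *quasi-monotone* if $x\prec y\prec x$ holds for no $x,y\in E$. It is *cyclically quasi-monotone* [4] if there is no cycle $x_1\prec\dots\prec x_m\prec x_1$ in $E$.

The first property is the usual implication $\langle Ax,y-x\rangle>0\Rightarrow\langle Ay,y-x\rangle\ge0$. The second holds for $Ax=\lambda(x)\nabla\varphi(x)$ with $\varphi$ differentiable and quasi-convex and $\lambda\ge0$, since then $x\prec y$ implies $\varphi(x)<\varphi(y)$.

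**Definition 2.2.** A point $v\in C$ is a *plateau point* if $A$ vanishes on a neighbourhood of $v$ in $C$.

Every plateau point solves (1.1).

**Definition 2.3.** The *oracle* receives $v\in C$ and $\rho>0$. If $Av\ne0$, it returns $y=v$ and $Ay$. If $Av=0$, it either returns some $y\in C\cap B(v,\rho)$ together with $Ay\neq0$, or correctly reports that $v$ is a plateau point.

An answer always exists. Remark 3.1 discusses implementation.

Let $f:E\to\mathbb R$ be continuous and convex. Let $\nabla f(y)$ denote its gradient, or a fixed subgradient where $f$ is not differentiable. Put
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \Delta_f(x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big).$$
The Bregman projection $P_K^f(y)$ is the minimizer of $D_f(\cdot,y)$ on $K$. We use two conditions on the space and the kernel.

- $(B_1)$ $E$ is reflexive, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $\Delta_f(x,x_n)\to0$ implies $x_n\to x$.
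- $(B_2)$ $f$ is bounded on bounded sets and *$q$-uniformly convex*: $\Delta_f(x,y)\ge c\|x-y\|^q$ for all $x,y$, where $c>0$ and $q\ge2$.

Every reflexive space has an equivalent locally uniformly convex norm [16], and its square satisfies $(B_1)$. Every superreflexive space has an equivalent norm whose $q$-th power satisfies both conditions for some $q$ [15]. In $L^p$, $1<p<\infty$, one can take $f=\|\cdot\|^q$ with $q=\max\{2,p\}$; see [2]. The $\kappa$-strongly convex kernels of [18] satisfy both conditions with $q=2$ and $c=\kappa/4$.

**Lemma 2.1.** *Assume $(B_1)$. Let $F$ be the sum of $f$ and a continuous affine function, and let $K$ be nonempty, closed and convex. Then $F$ has a unique minimizer $u$ on $K$, and*
$$F(v)\ge F(u)+\Delta_f(u,v),\quad\forall v\in K.$$

*Proof.* Existence follows from coercivity and reflexivity. The inequality follows from $2F(u)\le2F(\frac{u+v}2)=F(u)+F(v)-\Delta_f(u,v)$. It gives uniqueness, because $\Delta_f(u,v)=0$ forces $v=u$. □

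**Lemma 2.2.** *Assume $(B_1)$. Let $h=D_f(\cdot,x_0)$ and $u_n=P^f_{K_n}(x_0)$ for nonempty closed convex sets $K_n$, and suppose that $h(u_n)$ is nondecreasing. If a subsequence of $\{u_n\}$ converges weakly to $p\in\bigcap_nK_n$, then $u_n\to p$. In particular, $\{u_n\}$ converges strongly if it is bounded and the sets $K_n$ decrease.*

*Proof.* We have $h(u_n)\le h(p)$, and $h(p)\le\lim h(u_n)$ by weak lower semicontinuity. Lemma 2.1 gives $\Delta_f(p,u_n)\le h(p)-h(u_n)\to0$. If the sets decrease, every weak subsequential limit lies in all of them. □

The next lemma is the dual averaging estimate of [14], in the form we need.

**Lemma 2.3.** *Assume $(B_1)$ and $(B_2)$. Let $K$ be closed and convex, $w_1\in K$, $T\in\mathbb N$ and $\beta=cT^{-(q-1)/q}$. For $g_i\in E^*$ with $\|g_i\|\le1$, put*
$$w_{t+1}=\arg\min_{w\in K}\Big\{D_f(w,w_1)+\beta\sum_{i=1}^t\langle g_i,w\rangle\Big\}.\tag{2.1}$$
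*Then, for $t\le T$ and $w\in K$,*
$$\beta\sum_{i=1}^t\langle g_i,w_i-w\rangle\le D_f(w,w_1)+c-c\|w-w_{t+1}\|^q .$$

*Proof.* Let $F_t(w)=D_f(w,w_1)+\beta\sum_{i\le t}\langle g_i,w-w_i\rangle$ and $\mu_t=\min_KF_t=F_t(w_{t+1})$, so that $\mu_0=0$. With $s=\|w_{t+1}-w_t\|$, Lemma 2.1 applied to $F_{t-1}$ gives
$$\mu_t-\mu_{t-1}\ge cs^q-\beta s.$$
The right side is nonnegative if $s\ge T^{-1/q}$, and at least $-\beta T^{-1/q}=-c/T$ otherwise. Hence $\mu_t\ge-c$ for $t\le T$. Lemma 2.1 now gives $F_t(w)\ge-c+c\|w-w_{t+1}\|^q$. □

For a Legendre kernel, (2.1) is the Bregman projection $P_K^f\big(\nabla f^*(\nabla f(w_1)-\beta\sum_{i\le t} g_i)\big)$.

Quasi-monotonicity enters the analysis only through the next lemma, which quantifies the perturbation of the test point used in [11]. Put
$$\omega_z(\delta)=\sup\{\|Az'-Az\|:z'\in B(z,\delta)\}.$$

**Lemma 2.4.** *Let $x,y,z\in E$ and $\delta>0$, with $Ay\ne0$ and $\langle Ny,y-z\rangle<\delta$. Suppose that either*

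*(a) $A$ is quasi-monotone and $y\in B(x,\delta)$, or*

*(b) $A$ is cyclically quasi-monotone and $y$ is reachable from $B(x,\delta)$.*

*Then*
$$\langle Az,x-z\rangle\le2\delta\|Az\|+(\|x-z\|+2\delta)\,\omega_z(\delta).$$

*Proof.* Since $\|Ny\|=1$, some $z'\in B(z,\delta)$ satisfies $\langle Ny,z'-z\rangle>\langle Ny,y-z\rangle$, that is, $y\prec z'$. If $y\in B(x,\delta)$, let $x'=y$. Otherwise let $x'\in B(x,\delta)$ be the start of a chain leading to $y$. The relation $z'\prec x'$ would close a forbidden cycle, so $\langle Az',x'-z'\rangle\le0$. Therefore
$$\langle Az,x-z\rangle\le\langle Az,(x-x')+(z'-z)\rangle+\langle Az-Az',x'-z'\rangle,$$
and the bound follows. □

## 3. Algorithms and convergence analysis

We impose the following conditions on the problem.

- $(B_3)$ $A:E\to E^*$ is quasi-monotone and norm-to-norm continuous.
- $(B_4)$ $DVI(C,A)\neq\emptyset$.
- $(P)$ There is no spurious plateau: every plateau point belongs to $DVI(C,A)$.

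Since $DVI(C,A)$ is closed, $(P)$ says exactly that $Z$ has empty interior relative to $C$. It therefore holds under the assumptions on $Z$ in [11, 17], and whenever $Z$ is countable or nowhere dense in $C$.

**Remark 3.1.** If $Z=\emptyset$, as for pseudo-monotone $A$, one can stop at the first zero, and a call is one evaluation.

More generally, suppose that a probability measure on $C$ charges every nonempty relatively open set and vanishes on $Z$. When $Av=0$, draw $y$ from this measure conditioned on $B(v,\rho)$. If $Ay\ne0$, it is a valid answer. If $Ay=0$, then almost surely $y\in DVI(C,A)$, and one can stop. A call then costs at most two evaluations, and no plateau test is needed.

Under $(P)$ alone, we do not bound the number of evaluations needed to answer a call at a zero.

**Definition 3.1.** Fix $\Lambda\ge1$, and let $u\in C$ and $r\in(0,1]$. A continuous convex function $\ell:E\to\mathbb R$ is a *local cut at $(u,r)$* if there is a finite nonempty set $Y\subset C\cap B(u,\Lambda r)$, containing no zero of $A$, such that
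$$\ell(v)\le\max_{y\in Y}\langle Ny,v-y\rangle,\quad\forall v\in E,\tag{3.1}$$
$$\ell(v)\ge-2r^2,\quad\forall v\in C\cap B(u,r).\tag{3.2}$$

By (3.1), $\ell\le0$ on $DVI(C,A)$. We shall see that a local cut either forces a step longer than $r/2$ or certifies a small dual gap. Both algorithms below stop and return $v$ if the oracle reports a plateau point $v$.

**Algorithm 1.**

**Initialization:** Take $x_0\in C$, and set $C_0=C$ and $r_0=1$. Select Procedure I (available under $(B_2)$) or Procedure II.

**Iterative steps:** Given $x_k$, $C_k$ and $r_k$, proceed as follows.

*Step 1.* Compute a local cut $\ell_k$ at $(x_k,r_k)$ by the selected procedure.

*Step 2.* Compute
$$Q_k=\{v\in C_k:\ell_k(v)\le0\},\qquad x_{k+1}=P^f_{Q_k}(x_0),$$
and set $C_{k+1}=Q_k$. If $(B_2)$ holds and $f$ is Gâteaux differentiable, one may instead set
$$C_{k+1}=\{v\in C:\langle\nabla f(x_{k+1})-\nabla f(x_0),v-x_{k+1}\rangle\ge0\}.\tag{3.3}$$

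*Step 3.* If $\|x_{k+1}-x_k\|\le r_k/2$, *accept* $x_{k+1}$ at radius $r_k$ and set $r_{k+1}=r_k/2$. Otherwise set $r_{k+1}=r_k$.

**Procedure I** (input $u,r$). Fix a constant $a\ge1+c^{-1}\sup_{\|w\|\le1}D_f(w,0)$. Put
$$K=(C-u)/r,\qquad w_1=0,\qquad T=\lceil(a/r)^q\rceil,\qquad\beta=cT^{-(q-1)/q}.$$
For $t=1,2,\dots$, let $y_t$ be the oracle's answer to $(u+rw_t,r^2)$, and compute $w_{t+1}$ by (2.1) with $g_i=Ny_i$. As soon as $t=T$ or $\|w_{t+1}\|>1+a$, return
$$\ell(v)=\frac1t\sum_{i=1}^t\langle Ny_i,v-y_i\rangle .$$

**Procedure II** (input $u,r$). Put $K_0=C\cap B(u,r)$. For $t=1,2,\dots$, let $v_t=P^f_{K_{t-1}}(x_0)$, let $y_t$ be the oracle's answer to $(v_t,r^2)$, and put
$$K_t=\{v\in K_{t-1}:\langle Ny_t,v-y_t\rangle\le-2r^2\}.$$
As soon as $K_t=\emptyset$, return $\ell(v)=\max_{i\le t}\langle Ny_i,v-y_i\rangle$.

**Remark 3.2.** With Procedure I and (3.3), the method stores a fixed number of vectors and uses no constant associated with $A$. Each oracle call is followed by one Bregman projection onto a homothetic copy of $C$. Each outer step projects onto the intersection of $C$ with at most two half-spaces.

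**Lemma 3.1.** *Assume $(B_1)$, and suppose that no plateau point is reported.*

*(i) Under $(B_2)$, Procedure I returns a local cut with $\Lambda=a+2$ after at most $2(a/r)^q$ calls.*

*(ii) Procedure II returns a local cut with $\Lambda=2$ after finitely many calls.*

*Proof.* In both cases (3.1) holds with $Y=\{y_1,\dots,y_t\}$.

(i) We have $T\le2(a/r)^q$ and $\|y_i-u\|\le(1+a)r+r^2\le(a+2)r$. Let $v=u+rw\in C\cap B(u,r)$, so that $w\in K$ and $\|w\|\le1$. Lemma 2.3 gives
$$\beta\sum_{i=1}^t\langle Ny_i,w_i-w\rangle\le c\big(a-\|w-w_{t+1}\|^q\big).$$
If $\|w_{t+1}\|>1+a$, the right side is negative. If $t=T$, it is at most $ca=\beta T\cdot aT^{-1/q}\le\beta Tr$. In either case $\frac1t\sum_i\langle Ny_i,w-w_i\rangle\ge-r$. Since
$$\langle Ny_i,v-y_i\rangle\ge r\langle Ny_i,w-w_i\rangle-r^2,$$
we obtain (3.2).

(ii) If every $K_t$ were nonempty, $\{v_t\}$ would converge by Lemma 2.2. This is impossible, because
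$$\|v_t-v_{t+1}\|\ge\langle Ny_t,v_t-y_t\rangle-\langle Ny_t,v_{t+1}-y_t\rangle\ge r^2 .$$
So some $K_t$ is empty, which gives (3.2). Finally, $\|y_i-u\|\le r+r^2\le2r$. □

Under $(B_1)$ and $(B_4)$ we write
$$h=D_f(\cdot,x_0),\qquad p^*=P^f_{DVI(C,A)}(x_0),\qquad H=h(p^*).$$

**Lemma 3.2.** *Assume $(B_1)$ and $(B_4)$. Then Algorithm 1 is well defined, $DVI(C,A)\subset C_k$, $x_k=P^f_{C_k}(x_0)$, and*
$$h(x_k)+\Delta_f(x_k,x_{k+1})\le h(x_{k+1})\le H.\tag{3.4}$$
*If the algorithm does not stop, then $\{x_k\}$ is bounded and infinitely many points are accepted.*

*Proof.* The two assertions about $C_k$ hold for $k=0$. If they hold for $k$, then $DVI(C,A)\subset Q_k\subset C_k$ by (3.1). So $x_{k+1}$ exists, and Lemma 2.1 gives (3.4).

The assertions clearly pass to $C_{k+1}=Q_k$. With the choice (3.3), the optimality condition for $x_{k+1}$ gives $Q_k\subset C_{k+1}$, and convexity shows that $x_{k+1}$ minimizes $h$ on $C_{k+1}$.

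Boundedness follows from (3.4) and coercivity. Moreover, $\|x_{k+1}-x_k\|\to0$. Under $(B_2)$ this follows from (3.4). Otherwise the sets $C_k$ decrease and Lemma 2.2 applies. Hence $r_k$ cannot be eventually constant. □

**Lemma 3.3.** *Assume $(B_1)$, $(B_3)$ and $(B_4)$, and let $x$ be accepted at radius $r$. Let $R\ge1$ and $\delta=(\Lambda+4R)r$. Then*
$$\langle Az,x-z\rangle\le2\delta\|Az\|+(R+2\delta)\,\omega_z(\delta),\quad\forall z\in C\cap B(x,R).\tag{3.5}$$

*Proof.* Write $x=x_{k+1}$ and $\tau=r/(2R)$. Since $\|x-x_k\|\le r/2$, the point $v=x+\tau(z-x)$ lies in $C\cap B(x_k,r)$. By (3.2), convexity and $\ell_k(x)\le0$,
$$-2r^2\le\ell_k(v)\le(1-\tau)\ell_k(x)+\tau\ell_k(z)\le\tau\ell_k(z).$$
Thus $\ell_k(z)\ge-4Rr$. By (3.1), some $y\in Y$ satisfies $\langle Ny,y-z\rangle\le4Rr<\delta$. Also $\|y-x\|\le(\Lambda+\frac12)r\le\delta$. Now apply Lemma 2.4(a). □

**Theorem 3.1.** *Assume $(B_1)$, $(B_3)$ and $(B_4)$. Then Algorithm 1 either stops at a plateau point, which solves (1.1), or generates a sequence converging strongly to $P^f_{DVI(C,A)}(x_0)$. Under $(P)$, the point obtained is a Minty solution in both cases.*

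*Proof.* Suppose that the algorithm does not stop. By Lemma 3.2, for each $j\ge0$ a point $\bar x_j$ is accepted at radius $2^{-j}$. A subsequence of these points converges weakly to some $p\in C$.

Fix $z\in C$, and take $R\ge1$ with $\|z-\bar x_j\|\le R$ for all $j$. Continuity at $z$ gives $\omega_z(\delta)\to0$ as $\delta\to0$. So (3.5) yields $\limsup_j\langle Az,\bar x_j-z\rangle\le0$, whence $\langle Az,p-z\rangle\le0$.

Thus $p\in DVI(C,A)\subset\bigcap_kC_k$, and Lemma 2.2 gives $x_k\to p$. By (3.4), $h(p)\le H$, so $p=p^*$. □

**Remark 3.3.** If $C$ has nonempty interior, quasi-monotonicity on $C$ is enough in Theorem 3.1. For $z\in\operatorname{int}C$ and small $\delta$, the proof of Lemma 2.4(a) uses only points of $C$. The inequality $\langle Az,p-z\rangle\le0$ then extends to all $z\in C$ by continuity.

We next establish a non-asymptotic rate.

**Theorem 3.2.** *Assume $(B_1)$–$(B_4)$, let $A$ be $L$-Lipschitz, and use Procedure I. Put*
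$$\Gamma=3a^q(1+2^qH/c),\qquad d=(H/c)^{1/q}.$$
*Let $n\ge\Gamma$, and suppose that Algorithm 1 does not stop during the first $n$ oracle calls. Then some point is accepted using at most $n$ calls, and the last such point $\hat x_n$ satisfies, for every $R\ge1$,*
$$G_R(\hat x_n)\le2(a+6)R\,\big(2\|Ax_0\|+2Ld+(2a+15)LR\big)\Big(\frac\Gamma n\Big)^{1/(2q)}.$$
*If the algorithm stops and $(P)$ holds, the returned point has dual gap zero.*

*Proof.* By (3.4), a non-accepting iteration at radius $r$ increases $h$ by at least $c(r/2)^q$. Hence there are at most $(1+2^qH/c)r^{-q}$ iterations at radius $r$. By Lemma 3.1, the iterations at radii $1,\frac12,\dots,2^{-j}$ together use at most
$$2a^q(1+2^qH/c)\sum_{i=0}^j4^{qi}\le\Gamma4^{qj}$$
calls. So $\hat x_n$ exists. If it is accepted at radius $r=2^{-j}$, then $n<\Gamma4^{q(j+1)}$, that is,
$$r<2(\Gamma/n)^{1/(2q)}.$$

Lemma 2.1 gives $c\|\hat x_n-x_0\|^q\le h(\hat x_n)\le H$. Therefore $\|Az\|\le\|Ax_0\|+L(d+R)$ on $B(\hat x_n,R)$. In (3.5) we have $\omega_z(\delta)\le L\delta$ and $\delta\le(a+6)Rr\le(a+6)R$. Substitution gives the estimate. □

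For bounded $C$, the choice $R=\max\{1,\operatorname{diam}C\}$ bounds the full gap $G$. In a Hilbert space with $f=\|\cdot\|^2$ one can take $q=2$, $c=\frac12$ and $a=3$, independently of the dimension.

Algorithm 1 builds a new certificate after each move, which doubles the exponent. For cyclically quasi-monotone mappings, Lemma 2.4(b) lets us keep old points as long as they remain reachable. The second algorithm preserves reachability while discarding no more points than it keeps.

**Algorithm 2.**

**Initialization:** Let $C$ be bounded. Take $x_0\in C$, $\varepsilon\in(0,\frac12]$, $R\ge\max\{1,\operatorname{diam}C\}$ and $\bar H\ge\sup_CD_f(\cdot,x_0)$. Put
$$T=\Big\lceil\Big(\frac{1+\bar H/c}{\varepsilon}\Big)^q\Big\rceil,\qquad\beta=cT^{-(q-1)/q},\qquad J=\lceil\log_2T\rceil,$$
$$t_j=\Big(\frac{\varepsilon}{4R}\Big)^{J+1-j}\ \ (0\le j\le J),\qquad\nu=\lceil\log_2(1/t_0)\rceil,\qquad\rho=2^{-\nu-1}\varepsilon .$$
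Set $b=x_0$, and let $S$ be the empty list. For the current list $S=(y_1,\dots,y_m)$ define
$$v(S)=\arg\min_{v\in C}\Big\{D_f(v,x_0)+\beta\sum_{i=1}^m\langle Ny_i,v\rangle\Big\}.$$
The operation $\mathrm{Test}(x,t)$ calls the oracle at $(x+t(v(S)-x),\rho)$. Its answer $y$ is called *useful* if $\langle Ny,y-v(S)\rangle\le\varepsilon$.

**Iterative steps:** Repeat the following round. At the moment $S$ reaches length $T$, terminate and output the current point $u$.

*Step 1.* Set $\tau^-=0$, $\tau^+=1$ and $u=b$, and let $y^+$ be the answer to $\mathrm{Test}(b,1)$. Then perform $\nu$ bisection steps. In each, put $\tau=(\tau^-+\tau^+)/2$ and let $y$ be the answer to $\mathrm{Test}(b,\tau)$. If $y$ is useful, set $(\tau^+,y^+)=(\tau,y)$; otherwise set $(\tau^-,u)=(\tau,y)$. After the bisection, append $y^+$ to $S$, and put $S_0=S$ and $m_0=1$.

*Step 2.* For levels $j=1,2,\dots$, repeat $\mathrm{Test}(u,t_j)$, appending each useful answer to $S$, until an answer $b_j$ is not useful. Let $S_j$ be the resulting list, and let $m_j$ be the number of points appended so far in this round. If $m_j\le2m_{j-1}$, go to Step 3. Otherwise pass to the next level.

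*Step 3.* Set $S=S_{j-1}$ and $b=b_j$.

**Lemma 3.4.** *Let $x\in C$ and $2^{-\nu}\le t\le1$, and let $y$ be the answer to $\mathrm{Test}(x,t)$. Then $\|y-x\|\le2Rt$. If $y$ is not useful, then $t<1$ and $y\prec x'$ for every $x'\in B(x,t\varepsilon/2)$.*

*Proof.* Put $v=v(S)$ and $w=x+t(v-x)$. Then $\|w-y\|\le\rho\le t\varepsilon/2$, which gives the first claim. If $y$ is not useful, then
$$(1-t)\langle Ny,x-y\rangle=\langle Ny,w-y\rangle+t\langle Ny,y-v\rangle>t\varepsilon/2 .$$
Hence $t<1$ and $\langle Ny,x-y\rangle>t\varepsilon/2$. Since $\|Ny\|=1$, the last claim follows. □

**Theorem 3.3.** *Assume $(B_1)$ and $(B_2)$. Let $C$ be bounded, and let $A$ be cyclically quasi-monotone and $L$-Lipschitz. Put $M=\sup_{z\in C}\|Az\|$. Then Algorithm 2 terminates after at most*
$$(\nu+J+2)T=O\big(\varepsilon^{-q}\log^2(1/\varepsilon)\big)$$
*oracle calls. It returns either a plateau point or a point $u\in C$ with*
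$$G(u)\le6(M+2LR)\varepsilon .$$
*Under $(P)$, the bound holds in both cases.*

*Proof.* *Counting the calls.* Passing beyond level $j$ requires $m_j>2^j$. Since $m_j\le T\le2^J$, no level beyond $J$ is started. In particular, Lemma 3.4 applies to every test.

A round that ends at level $j$ lengthens $S$ by $m_{j-1}\ge1$. The number of its calls is
$$(\nu+1)+(m_j-1)+j\le\nu+J+2m_{j-1}\le(\nu+J+2)m_{j-1}.$$
If the final round starts with a list of length $T-m$, where $m\ge1$, it uses at most $\nu+J+m$ calls. Adding these estimates proves the bound on the number of calls. From now on, suppose that no plateau point is reported.

*Reachability.* We claim that $S$ is reachable from $\{b\}$ at the start of each round. This is trivial for the empty list.

Suppose that it holds at the start of some round. By Lemma 3.4, after Step 1 the point $y^+$ is useful, and either $u=b$ or $u\prec b$. Also
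$$\|y^+-u\|\le2^{-\nu}R+2\rho\le2Rt_0 .$$
So $S_0$ is reachable from $B(u,2Rt_0)$. The points appended at level $j$ lie in $B(u,2Rt_j)$. Hence, throughout level $j$, the current list is reachable from that ball.

Now $t_j\varepsilon/2=2Rt_{j-1}$. By Lemma 3.4, $b_j\prec x'$ for every $x'\in B(u,2Rt_{j-1})$. Thus $S_{j-1}$ is reachable from $\{b_j\}$, and the claim follows by induction. In particular, the final list $(y_1,\dots,y_T)$ is reachable from $B(u,2Rt_J)=B(u,\varepsilon/2)$.

*The gap.* Entries are removed only from the end of the list. Hence $\langle Ny_i,y_i-v_i\rangle\le\varepsilon$, where $v_i=v((y_1,\dots,y_{i-1}))$. For $z\in C$, Lemma 2.3 with $K=C$ and $w_1=x_0$ gives
$$\frac1T\sum_{i=1}^T\langle Ny_i,v_i-z\rangle\le\frac{\bar H+c}{\beta T}=(1+\bar H/c)\,T^{-1/q}\le\varepsilon .$$
So $\langle Ny_i,y_i-z\rangle\le2\varepsilon$ for some $i$. Lemma 2.4(b) with $\delta=3\varepsilon$ yields
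$$\langle Az,u-z\rangle\le6M\varepsilon+3L\varepsilon(R+6\varepsilon)\le6(M+2LR)\varepsilon .\qquad\square$$

**Remark 3.4.** For the kernels of [18], Theorem 3.3 gives $G=O(\log n/\sqrt n)$. In quasi-convex minimization, normalized gradient methods select the best iterate by comparing function values [8]. Algorithm 2 has no such values, and the chains serve in their place.

## 4. Examples and lower bounds

**Example 4.1.** Let $E=\mathbb R$, $f(x)=x^2/2$, $C=[-1,1]$ and $Ax=|x|$. Conditions $(A_1)$–$(A_5)$ of [18] hold, and $DVI(C,A)=\{-1\}$. In the notation of Algorithm 1 of [18], take
$$w_0=x_1=1,\qquad\gamma_1=\sigma=\alpha_n=\tfrac12,\qquad t_n=\beta_n=1,\qquad\theta_n=0 .$$
By induction, $\gamma_n=\frac12$, $y_n=\frac12w_n$, $x_{n+1}=\frac34w_n$ and $w_{n+1}=\frac78w_n$. Thus $x_n\to0\notin DVI(C,A)$. The residual $|y_n-w_n|$ decays geometrically, whereas $G(x_n)\ge x_n+1\ge1$.

The proof of [18, Theorem 3.1] omits the alternative $Aw^*=0$ in Lemma 3.13 of that paper. This example has no plateau point, so our Algorithm 1 converges to $-1$.

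In what follows, a *deterministic method* chooses each query and each output as a function of the previous answers. A query is an oracle call or an evaluation of $A$ at any point of $E$. The method must work for all admissible answers.

**Example 4.2.** Condition $(P)$ cannot be omitted. Let $C$ be the unit ball of $\ell_2(I)$, with $I$ infinite. For $i\in I$ put
$$A_ix=-\max\{0,\min\{x_i-\tfrac14,\tfrac34-x_i\}\}\,e_i .$$
This mapping is $1$-Lipschitz, weak-to-norm continuous and cyclically quasi-monotone, and $e_i$ is a Minty solution. The test point $z=e_i/2$ shows that $G(x)\ge\frac1{16}$ whenever $x_i<\frac14$.

Run a deterministic method, answering every evaluation by zero and every oracle call by a plateau report. After $n$ queries, choose $i$ such that all queries and the output have $i$-th coordinate below $\frac14$. The answers are then correct for $A_i$, so no uniform rate exists.

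If $I$ is uncountable, a single $i$ lies outside the supports of all queries and outputs of the infinite run. So no deterministic method converges, even weakly, to a Minty solution for all problems satisfying the hypotheses of [18].

For the lower bounds we use a resisting oracle in the sense of Nemirovski and Yudin [13], built from the following mappings.

**Lemma 4.1.** *Let $C$ be the closed unit ball of $E$, and let $\psi_1,\dots,\psi_m$ be affine functions whose linear parts $g_i$ satisfy $0<\|g_i\|\le1$. Put*
$$\phi_i=\max\{0,\min\{1,\psi_i,-\psi_1,\dots,-\psi_{i-1}\}\},\qquad Ax=\sum_{i=1}^m\phi_i(x)g_i .$$

*(i) $A$ is cyclically quasi-monotone, $1$-Lipschitz, and bounded in norm by $1$.*

*(ii) Every $p\in C$ with $\max_i\psi_i(p)\le0$ is a Minty solution, and $(P)$ holds.*

*(iii) A query at a point $v$ with $\psi_t(v)>0$ can be answered using only $\psi_1,\dots,\psi_t$.*

*Proof.* (i) The sets $\Omega_i=\{\phi_i>0\}$ are disjoint, so $\|Ax\|\le1$. If $x\in\Omega_i$ and $y\in\Omega_j$ with $i<j$, then
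$$\|Ax-Ay\|\le\phi_i(x)+\phi_j(y)\le\psi_i(x)-\psi_i(y)\le\|x-y\| .$$
If $x$ and $y$ do not lie in two different sets $\Omega_i$, at most one $\phi_i$ is involved, and it is $1$-Lipschitz.

If $x\in\Omega_i$, $y\in\Omega_j$ and $x\prec y$, then $\psi_i(y)>\psi_i(x)>0$, so $j\le i$. Along a cycle the index would therefore be constant and $\psi_i$ would strictly increase, which is impossible.

(ii), (iii) For $z\in\Omega_i$ we have $\langle Az,z-p\rangle=\phi_i(z)(\psi_i(z)-\psi_i(p))\ge0$. So $p$ is a Minty solution.

On the open set $\{\psi_t>0\}$, all $\phi_j$ with $j>t$ vanish, and $A\ne0$ off the hyperplanes $\{\psi_i=0\}$, $i\le t$. The points of $C$ off these hyperplanes are dense in $C$. This proves (iii). It also shows that every plateau point $v$ has $\max_i\psi_i(v)\le0$, which gives $(P)$. □

Let $C$ be the closed unit ball of $E$. Consider the quasi-monotone $1$-Lipschitz mappings with $\|A0\|\le1$ that satisfy $(B_4)$ and $(P)$. Let $\mathcal E_n(E)$ be the infimum, over deterministic methods making $n$ queries, of the worst-case dual gap of the output on this class. Define $\mathcal E_n^{\rm cyc}(E)\le\mathcal E_n(E)$ in the same way for its cyclically quasi-monotone members.

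**Theorem 4.1.** *Let $n\ge1$.*

*(i) If $E$ is not superreflexive, then $\mathcal E_n^{\rm cyc}(E)\ge1/256$.*

*(ii) If $E$ contains $\ell_q$ isometrically, $2\le q<\infty$, then $\mathcal E_n^{\rm cyc}(E)\ge n^{-1/q}/16$.*

*(iii) If $E$ admits a kernel satisfying $(B_1)$ and $(B_2)$, then, as $n\to\infty$,*
$$\mathcal E_n(E)=O(n^{-1/(2q)}),\qquad\mathcal E_n^{\rm cyc}(E)=O\big((n^{-1}\log^2n)^{1/q}\big).$$

*In particular, $\mathcal E_n(E)\to0$ if and only if $E$ is superreflexive.*

*Proof.* In (i) and (ii), let $v_1,\dots,v_n$ be the query points and $v_{n+1}$ the output. After seeing $v_t$, we choose $\psi_t$ with $\psi_t(v_t)>0$. By Lemma 4.1(iii), the queries can be answered consistently with the mapping built from $\psi_1,\dots,\psi_{n+1}$.

(i) By James' theorem [7], if $E$ is not superreflexive, then for every $m$ there are $u_1,\dots,u_m$ and $u_1^*,\dots,u_m^*$ in the unit balls of $E$ and $E^*$ such that $\langle u_j^*,u_i\rangle=\frac12$ for $j\le i$ and $\langle u_j^*,u_i\rangle=0$ for $j>i$.

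Take $m=2^{n+1}$ and $I_0=\{1,\dots,m\}$. At step $t$, let $j$ be the first index of the upper half of $I_{t-1}$.

- If $\langle u_j^*,v_t\rangle\ge\frac14$, put $\psi_t=u_j^*-\frac18$ and let $I_t$ be the lower half.
- Otherwise put $\psi_t=\frac38-u_j^*$ and let $I_t$ be the upper half.

In both cases $\psi_t(v_t)\ge\frac18$. Moreover, $\psi_t(u_i)=-\frac18$ for $i\in I_t$, and $\psi_t(u_i)=\frac38$ for $i\in I_{t-1}\setminus I_t$.

The point indexed by $I_{n+1}$ is therefore a Minty solution. The segment between the two points indexed by $I_n$ contains a point $z$ with $\psi_{n+1}(z)=\frac1{16}$ and $\psi_t(z)=-\frac18$ for $t\le n$. Hence
$$G(v_{n+1})\ge\phi_{n+1}(z)\big(\psi_{n+1}(v_{n+1})-\psi_{n+1}(z)\big)\ge\tfrac1{16}\cdot\tfrac1{16}.$$

(ii) Let $e_t$ be the unit vectors of $\ell_q\subset E$, and let $e_t^*$ be norm-one extensions of the coordinate functionals. Put $s=n^{-1/q}/4$. Choose signs $\sigma_t$ with $\sigma_t\langle e_t^*,v_t\rangle\ge0$, and set
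$$\psi_t=\sigma_te_t^*+s\quad(t\le n),\qquad\psi_{n+1}=\sigma_{n+1}e_{n+1}^*+\tfrac12 .$$
For $0\le\tau\le\frac12$, the point
$$z_\tau=-2s\sum_{t\le n}\sigma_te_t-\tau\sigma_{n+1}e_{n+1}$$
lies in $C$. The point $z_{1/2}$ is a Minty solution. Since $\phi_{n+1}(z_{1/4})=s$, we obtain $G(v_{n+1})\ge s(\frac12-\frac14)=n^{-1/q}/16$.

(iii) Take $x_0=0$ and $R=2$. All constants in Theorems 3.2 and 3.3 are then bounded in terms of $f$ alone. Theorem 3.2 gives the first rate. Theorem 3.3 gives the second when $\varepsilon$ is a sufficiently large constant multiple of $(n^{-1}\log^2n)^{1/q}$.

The final assertion follows from (i), (iii) and Pisier's renorming theorem [15]. □

## 5. Conclusions

We have considered continuous quasi-monotone mappings on $E$ with a Minty solution and no spurious plateau, accessed through the oracle of Definition 2.3.

(i) The conclusion of [18, Theorem 3.1] fails for the algorithm given there. Algorithm 1 attains it in every reflexive space, with strong convergence and without Lipschitz or weak continuity assumptions.

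(ii) For Lipschitz mappings and $q$-uniformly convex kernels, the dual gap over bounded sets decays at a polynomial, dimension-free rate. For deterministic methods, superreflexivity is necessary for any uniform rate.

(iii) For cyclically quasi-monotone Lipschitz mappings on the unit ball of $\ell_q$, $2\le q<\infty$, the optimal deterministic exponent is $1/q$. For general quasi-monotone mappings we have only placed it between $1/(2q)$ and $1/q$, and its exact value remains open.
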